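\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dist}{\operatorname{dist}}

\title{Verifying $\omega$-regular specifications of ergodic systems\\ on memory-dependent abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We learn a finite Markov chain with variable memory from one output trajectory of a black-box system. We prove that, for every stationary ergodic system with finitely many outputs, the probability of every $\omega$-regular specification on this chain converges almost surely to the true one. No observability, continuity or mixing is needed. The usual memory-$\ell$ abstraction does not have this property, even with exact transition probabilities, and we determine what it can verify in that setting. For stationary systems, a linear program gives the best possible bounds on the satisfaction probability. For ergodic systems, either these bounds meet as $\ell\to\infty$ for every specification, or some safety specification has probability one in the system and zero in every memory-$\ell$ abstraction. We settle this alternative for uniformly recurrent systems, for piecewise monotone interval maps with a fully supported ergodic measure, and for two families of noisy systems outside countably many noise levels.
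\end{abstract}

\section{Introduction}

Finite abstractions are built so that temporal properties of a dynamical system can be checked by an algorithm \cite{BK,Tab}. These properties are usually written in linear temporal logic (LTL), or more generally as $\omega$-regular specifications, and they concern infinite trajectories. When the system is a black box, however, the abstraction has to be learned from finite ones.

Banse, Romao, Abate and Jungers \cite{BRAJ} abstract such a system by a Markov chain $\Sigma_\ell$ whose states are words of $\ell$ outputs. For continuous and observable deterministic systems they relate $\Sigma_\ell$ to a perturbation of the dynamics, and they select $\ell$ by a heuristic finite-horizon test. They leave open the use of $\Sigma_\ell$ for verification, the case of stochastic systems, and the refinement of some memory states only. Later work refines the memory according to a metric that discounts late outputs \cite{Kant}, or bounds the error on the law of the state at a given time \cite{HSCC}. For the non-probabilistic $\ell$-complete abstractions \cite{MR}, behavioural inclusion can be guaranteed statistically \cite{CPM}. These results do not say whether the probability that a model checker computes on $\Sigma_\ell$ approaches the true one. In fact it need not.

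\begin{example}\label{ex:fail}
Let $F:[0,1]\to[0,1]$ interpolate linearly the points $(0,1)$, $(\frac14,0)$, $(\frac12,1)$, $(\frac34,0)$, $(1,\frac13)$, and label the four quarters of the interval $a,b,c,d$. The map is continuous, and it is observable in the sense of \cite{BRAJ} because it expands each quarter. Cutting also at the fixed point $\frac13$ gives an irreducible Markov partition, so $F$ has an ergodic invariant measure with positive density. We draw the initial state from it.

After a $d$ the state lies to the left of $\frac13$, and it then moves left until it reaches $a$. Hence the LTL formula $\Box\big(d\to\bigcirc(b\,\mathsf{U}\,a)\big)$ holds with probability one. But $db^\ell$ and $b^\ell c$ both have positive probability, so $\Sigma_\ell$ almost surely produces the spurious word $db^\ell c$ at some time. The formula has probability zero in $\Sigma_\ell$, \emph{for every} $\ell$.
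\end{example}

In this paper we show how to remove this failure, and when it occurs.

\begin{itemize}
\item \emph{Adaptive memory converges for every ergodic system.} We refine each memory state until it contains a marker word read from the data. The resulting chain is built from one trajectory and does not depend on the specification. For every stationary ergodic system, deterministic or stochastic, all its $\omega$-regular probabilities converge almost surely to the true ones (Theorem~\ref{thm:adaptive}). With several trajectories, ergodicity can be dropped (Corollary~\ref{cor:general}).
\item \emph{Uniform memory has an optimal certificate.} From $\Sigma_\ell$, with exact transition probabilities, a linear program computes the tightest bounds that are valid for all stationary systems (Theorem~\ref{thm:lp}). This gives a sound rule for choosing $\ell$ on the fly.
\item \emph{An exact criterion for uniform memory.} For an ergodic system, the certified bounds meet for every specification if and only if the probabilities in $\Sigma_\ell$ converge to the true ones for every specification. This depends only on which words are possible (Theorem~\ref{thm:systems}). Dually, for a fixed specification, either one memory length gives the right almost-sure verdict on all ergodic systems, or all large memories fail on some finite-state system, and one can decide which (Theorem~\ref{thm:specs}).
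\item \emph{Classes of systems.} The criterion holds for uniformly recurrent systems, where a finite memory is exact for each specification (Proposition~\ref{prop:minimal}). For a piecewise monotone interval map with a fully supported ergodic measure, it fails exactly when a critical value has a finite orbit that avoids the cell boundaries (Theorem~\ref{thm:interval}). Outside countably many noise levels, it holds for bounded ergodic piecewise affine systems with convex cells and convex noise support, and for finely partitioned hyperbolic systems with sensor noise and a fully supported ergodic measure (Theorem~\ref{thm:noise}).
\end{itemize}

The earlier consistency results for unbounded LTL that we know of assume that the system is itself a finite Markov chain \cite{Mao,Chen,EF}. The closest is \cite{Chen}, which learns a variable-memory chain \cite{BW} from one trajectory. Our algebraic tool, the minimal $\mathcal J$-class of a shift space in a finite monoid, is classical \cite{PS}, and it was recently used to compute densities of regular languages \cite{BGP}. Lemma~\ref{lem:key} is a form of the ideas behind the decidability criteria for monadic theories of recurrent words \cite{Sem,PS}. The combinatorial condition in Theorem~\ref{thm:systems} appears in semigroup theory, as the equality between the profinite closure of the language of a subshift and its \emph{mirage}, and it is known to hold for minimal subshifts \cite{AC}.

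Section~\ref{sec:setting} gives the definitions and the two procedures. Section~\ref{sec:results} contains the general theorems, Section~\ref{sec:cases} applies them to classes of systems, and Section~\ref{sec:conclusion} lists what remains open.

\section{Definitions and methodology}\label{sec:setting}

\subsection{Definitions}

A \emph{system} $\Sigma$ is given by
\[
x_{t+1}\sim T(\cdot\,|\,x_t),\qquad y_t=H(x_t),\qquad x_0\sim\nu,
\]
where $T$ is a Markov kernel on a measurable space and $H$ is a measurable map into a finite alphabet $\A$. It is deterministic if $x_{t+1}=F(x_t)$. We write $\A^*$ and $\A^\omega$ for the sets of finite and infinite words, and we call a block of consecutive letters a \emph{factor}. Let $\Q$ be the law of the output $y_0y_1\dots$, and let $\Q(w)$ be the probability that the output begins with $w$.

\begin{definition}
The system is \emph{stationary} if $\Q$ is invariant under the shift, and \emph{ergodic} if it is stationary and every shift-invariant event has probability $0$ or $1$. Its \emph{language} is $\La=\{w\in\A^*:\Q(w)>0\}$.
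\end{definition}

Thus a system is ergodic whenever $\nu$ is an ergodic invariant measure of $T$. In a stationary system, by Birkhoff's theorem, almost surely every factor of the output lies in $\La$ and occurs with positive limiting frequency. In an ergodic system every word $w$ almost surely has frequency $\Q(w)$.

We call a set of words \emph{irreducible} if it contains a nonempty word, is closed under taking factors, and contains some word $uwv$ whenever it contains $u$ and $v$. The language of an ergodic system is irreducible.

A \emph{specification} is an $\omega$-regular set $\varphi\subset\A^\omega$. We write $\Diamond\Box\varphi$ for the set of words all but finitely many of whose suffixes lie in $\varphi$. It is a shift-invariant specification. By Poincar\'e recurrence, every stationary system satisfies
\begin{equation}\label{eq:tail}
\Q(\varphi)=1\iff\Q(\Diamond\Box\varphi)=1 .
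\end{equation}
We use two classical descriptions of a specification $\varphi$. Both are computable.

\begin{fact}[B\"uchi, see \cite{PP}]\label{fact:monoid}
There is a morphism $\eta$ from $\A^*$ onto a finite monoid $M$ with the following property. If $u_i,v_i$ are nonempty words with $\eta(u_i)=\eta(v_i)$ for all $i$, then $u_0u_1\dots\in\varphi$ if and only if $v_0v_1\dots\in\varphi$. We call $\eta(w)$ the \emph{type} of $w$.
\end{fact}

\begin{fact}[Carton and Michel \cite{CM}]\label{fact:prophetic}
There is a finite automaton with states $Q$, transitions $\Delta\subset Q\times\A\times Q$ and sets $Q_0,G_1,\dots,G_r\subset Q$ with the following property. Call a run \emph{final} if it visits every $G_i$ infinitely often, wherever it starts. Then every $y\in\A^\omega$ has exactly one final run, and $y\in\varphi$ if and only if this run starts in $Q_0$.
\end{fact}

For an LTL formula, the usual tableau \cite[Ch.~5]{BK} is such an automaton, with $2^{O(|\varphi|)}$ states.

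\subsection{Markov chains with uniform memory}

\begin{definition}[Memory-$\ell$ model \cite{BRAJ}]
Let $\Sigma$ be stationary and $\ell\ge1$. The Markov chain $\Sigma_\ell$ has states $\mathcal S_\ell=\La\cap\A^\ell$ and starts at $w$ with probability $\Q(w)$. For each word $b_0\dots b_\ell\in\La$, it moves from $b_0\dots b_{\ell-1}$ to $b_1\dots b_\ell$ with probability $\Q(b_0\dots b_\ell)/\Q(b_0\dots b_{\ell-1})$. It outputs the last letter of its state.
\end{definition}

As in \cite[Assumption~2]{BRAJ}, these probabilities are exact. The output law $\Q_\ell$ of $\Sigma_\ell$ is stationary and agrees with $\Q$ on words of length at most $\ell+1$. Its language is
\[
\La_\ell=\{w\in\A^*:\text{ every factor of $w$ of length at most $\ell+1$ lies in }\La\},
\]
which decreases to $\La$ as $\ell$ grows. If $\Sigma$ is ergodic, the chain $\Sigma_\ell$ is irreducible, hence ergodic.

\subsection{Adaptive refinement and certified bounds}

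Our first procedure uses finitely many data. It extends each memory state into the past until the state contains a marker.

\begin{algo}[Adaptive memory]\label{alg:adaptive}
The input is one word $y_0\dots y_{L-1}$.
\begin{enumerate}
\item For $1\le k\le L/2$, the \emph{marker} is $u=y_k\dots y_{2k-1}$. Let $2k=t_0<\dots<t_m$ be the times $t\in[2k,L]$ with $y_{t-k}\dots y_{t-1}=u$. Call $k$ \emph{admissible} if $m\ge k$. Choose an admissible $k$, by default the largest.
\item For $t_0\le t\le t_m$, let $c_t$ be the shortest suffix of $y_0\dots y_{t-1}$ that contains $u$. These words are the states, and each of them outputs its last letter.
\item The initial probability of $c$ is the fraction of times $t\in[t_0,t_m)$ with $c_t=c$. The probability of moving from $c$ to $c'$ is the fraction of these times at which $c_{t+1}=c'$.
\end{enumerate}
\end{algo}

Since $c_{t_0}=c_{t_m}=u$, the frequencies are taken along a closed walk. The chain is therefore stationary and irreducible. We denote its output law by $\widehat\Q_L$.

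Our second procedure takes $\Sigma_\ell$ and the automaton of Fact~\ref{fact:prophetic}. Form a graph on $\mathcal S_\ell\times Q$ that has, for each $b=b_0\dots b_\ell\in\La$ and each $(q,b_0,q')\in\Delta$, an edge labelled $b$ from $(b_0\dots b_{\ell-1},q)$ to $(b_1\dots b_\ell,q')$. Call a strongly connected component \emph{final} if it meets every set $\mathcal S_\ell\times G_i$, and let $E$ be the set of edges that lie inside a final component.

A \emph{circulation} is a nonnegative function on edges whose inflow and outflow agree at each vertex. Let $\Pi$ be the polytope of circulations $f$ on $E$ such that
\begin{equation}\label{eq:lp}
\sum_{e\text{ labelled }b}f(e)=\Q(b)\qquad\text{for all }b\in\La\cap\A^{\ell+1}.
\end{equation}
The \emph{value} of $f$ is its sum over the edges that start in $\mathcal S_\ell\times Q_0$. Let $\underline p_\ell(\varphi)$ and $\overline p_\ell(\varphi)$ be the least and greatest values on $\Pi$. This linear program has at most $|\Delta|$ variables per transition of $\Sigma_\ell$.

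\begin{algo}[Certified uniform memory]\label{alg:lp}
Given $\varphi$ and $\varepsilon>0$, increase $\ell$ until $\overline p_\ell(\varphi)-\underline p_\ell(\varphi)\le\varepsilon$, and return the two bounds.
\end{algo}

\section{Technical results}\label{sec:results}

We begin with two lemmas. They show that one finite word $s$ plays two roles: trajectories may be spliced at $s$, and the specification is decided once $s$ has been seen.

Fix a specification $\varphi$, a morphism $\eta$ as in Fact~\ref{fact:monoid}, and an irreducible set $\La$. Since $M$ is finite, there is a nonempty $s\in\La$ that has a factor of each type in $\eta(\La)$. Put
\[
\K=\{w\in\A^*:\ \eta(s)\in M\eta(w)M\}.
\]
This set is regular, is closed under taking factors, and contains $\La$. Let $Z$ be the set of infinite words that begin with $s$, contain $s$ infinitely often, and have all their factors in $\K$.

\begin{lemma}\label{lem:key}
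\emph{(i)} If $us\in\K$ and $sv\in\K$, then $usv\in\K$.
\emph{(ii)} For every $p\in\A^*$, either all words of $pZ$ satisfy $\varphi$ or none does.
\end{lemma}

\begin{proof}
In a finite monoid,
\begin{equation}\label{eq:stable}
x\in MxyM\ \Rightarrow\ x\in xyM,\qquad\qquad x\in MyxM\ \Rightarrow\ x\in Myx .
\end{equation}
Indeed, if $x=\alpha xy\beta$ then $x=\alpha^nx(y\beta)^n$ for all $n$. Taking $n\ge1$ with $(y\beta)^n$ idempotent gives $x=x(y\beta)^n$. The second implication is symmetric.

(i) By \eqref{eq:stable}, $\eta(s)=\alpha\,\eta(us)$ for some $\alpha$. Thus $\eta(sv)=\alpha\,\eta(usv)$, and $\eta(s)\in M\eta(sv)M\subset M\eta(usv)M$.

(ii) Let $z_1,z_2\in Z$. By Ramsey's theorem, $z_j$ can be cut into a first block, of some type $m_j$, followed by blocks that all have the same idempotent type $e_j$. After merging blocks, we may assume that $m_je_j=m_j$, that the first block begins with $s$, and that every later block contains $s$.

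The first block lies in $\K$, so \eqref{eq:stable} gives $m_jM=\eta(s)M$. Hence $m_2=m_1x$ and $m_1=m_2x'$ for some $x,x'\in M$. Moreover $e_j\in M\eta(s)M=Mm_je_jM$, so \eqref{eq:stable} gives $e_j=\alpha_jm_j$ for some $\alpha_j\in M$. Put $g=e_1xe_2$ and $g'=e_2x'e_1$, which are types of nonempty words. Then $m_1g=m_2$ and $m_2g'=m_1$, and therefore
\[
gg'=e_1gg'=\alpha_1m_1gg'=\alpha_1m_1=e_1 .
\]
In the same way $g'g=e_2$. Take a word $z$ made of blocks of types $m_1,g,g',g,g',\dots$. These blocks can be grouped with types $m_1,e_1,e_1,\dots$ and also with types $m_2,e_2,e_2,\dots$. By Fact~\ref{fact:monoid}, the words $pz_1$, $pz$ and $pz_2$ all satisfy $\varphi$ or all violate it.
\end{proof}

When $\La$ is the language of an ergodic system, let $\gamma_h$ be the probability that the first $h$ outputs do not contain $s$. Then $\gamma_h\to0$.

\begin{lemma}\label{lem:compare}
Let $\Sigma$ be ergodic, and let $\Q'$ be a stationary law whose language is contained in $\K$. Then, for every $h$,
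\[
|\Q'(\varphi)-\Q(\varphi)|\le\gamma_h+\sum_{w\in\A^h}|\Q'(w)-\Q(w)| .
\]
\end{lemma}

\begin{proof}
Under both laws, almost surely, all factors lie in $\K$, and $s$ occurs infinitely often if it occurs at all. So an output that begins with $ps$ almost surely lies in $pZ$. Let $D^0$ be the set of words of length $h$ that avoid $s$. Let $D^+$ be the set of those whose first occurrence of $s$ follows a prefix $p$ with $pZ\subset\varphi$. By Lemma~\ref{lem:key}(ii),
\[
\Q(D^+)\le\Q(\varphi)\le\Q(D^+\cup D^0),
\]
and the same holds for $\Q'$. The bound follows, since $\Q(D^0)=\gamma_h$.
\end{proof}

\subsection{Convergence of adaptive memory}

The following is our main result.

\begin{theorem}\label{thm:adaptive}
Let $\Sigma$ be any ergodic system, and run Algorithm~\ref{alg:adaptive} on its first $L$ outputs. Almost surely the following holds. The largest admissible $k$ tends to infinity with $L$, and for every choice of admissible values $k\to\infty$,
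\[
\lim_{L\to\infty}\widehat\Q_L(\varphi)=\Q(\varphi)\qquad\text{for every $\omega$-regular specification }\varphi .
\]
If moreover $\Q(\varphi)\in\{0,1\}$, then $\widehat\Q_L(\varphi)=\Q(\varphi)$ for all large $L$.
\end{theorem}

\begin{proof}
Call $y\in\A^\omega$ \emph{steady} if, for some $\tau$, every factor of $y_\tau y_{\tau+1}\dots$ has positive limiting frequency in $y$.

\emph{Step 1: one steady sequence.} The factors of $y_\tau y_{\tau+1}\dots$ form an irreducible set $\La$. Take $s$, $\K$ and $Z$ as above. Every fixed $k\ge\max(\tau,1)$ is admissible for large $L$, so the largest admissible $k$ tends to infinity. Since $s$ has positive limiting frequency, the marker contains $s$ for all large $k$. Consider such a $k\ge\tau$, and write $u=u'su''$.

Let $r_i=y_{t_{i-1}}\dots y_{t_i-1}$. The word $ur_i$ lies in $\La$ and ends with $u$. Every transition of the chain either appends the new output to the current state or leads to the state $u$. Hence every infinite path returns to $u$ infinitely often, and between two successive visits it outputs one of the words $r_i$.

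We claim that every word $ur_{i_1}\dots r_{i_n}$ lies in $\K$. This is clear for $n=0$. By induction, the word $ur_{i_1}\dots r_{i_{n-1}}$ lies in $\K$, and it ends with $u$, so it has the form $wsu''$. Then $ws\in\K$ and $su''r_{i_n}\in\K$, and Lemma~\ref{lem:key}(i) proves the claim.

Two consequences follow. First, the language of $\widehat\Q_L$ is contained in $\K$. Second, with $p=y_0\dots y_{k-1}u'$, both $y$ and every word $y_0\dots y_{2k-1}r_{i_1}r_{i_2}\dots$ lie in $pZ$. By Lemma~\ref{lem:key}(ii),
\begin{equation}\label{eq:pathwise}
y_0\dots y_{2k-1}r_{i_1}r_{i_2}\dots\in\varphi\iff y\in\varphi\qquad\text{for all }i_1,i_2,\dots
\end{equation}

\emph{Step 2: ergodic systems.} Outside a null set that does not depend on $\varphi$, all factors of the output lie in the language of $\Sigma$, and each word $w$ has frequency $\Q(w)$. Step~1 then applies with $\tau=0$ and with $\La$ the language of $\Sigma$.

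Let $|w|=h\le k$. Every state has length at least $k$, so the last $h$ letters of the state at time $h-1$ are the first $h$ outputs. By stationarity, $\widehat\Q_L(w)$ is the fraction of times $t\in[t_0,t_m)$ with $y_{t-h}\dots y_{t-1}=w$. Admissibility gives $t_m\ge\frac32t_0$, and $t_0\to\infty$, so this fraction tends to $\Q(w)$. By Lemma~\ref{lem:compare},
\[
\limsup_{L\to\infty}|\widehat\Q_L(\varphi)-\Q(\varphi)|\le\gamma_h
\]
for every $h$, which proves the convergence.

If $\Q(\varphi)=1$, then $\widehat\Q_L(\Diamond\Box\varphi)\to1$. These numbers are $0$ or $1$ because the chain is ergodic. So they are eventually $1$, and \eqref{eq:tail} gives $\widehat\Q_L(\varphi)=1$. If $\Q(\varphi)=0$, use the complement of $\varphi$.
\end{proof}

Step~1 does not use ergodicity, and this covers further systems. Run Algorithm~\ref{alg:adaptive}, with the largest admissible $k$, on each of $N$ independent trajectories of length $L$. Consider the finite chain that picks one trajectory uniformly, outputs its first $2k$ letters, and then follows the transitions of its model from the state $u$. (For a trajectory with no admissible $k$, use any model.) Let $p_{N,L}(\varphi)$ be the probability of $\varphi$ in this chain.

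\begin{corollary}\label{cor:general}
Suppose that $\nu$ is absolutely continuous with respect to an invariant probability measure of $T$, or that the law of $x_t$ converges in total variation to such a measure. Then for every specification $\varphi$ there are numbers $\varepsilon_L\to0$ such that, for all $N$ and $L$,
\[
\mathbb E\,|p_{N,L}(\varphi)-\Q(\varphi)|\le\frac1{2\sqrt N}+\varepsilon_L .
\]
\end{corollary}

\begin{proof}
Steadiness is a shift-invariant event of probability one under every stationary law. Under either hypothesis it therefore has $\Q$-probability one. Let $\varepsilon_L$ be the probability that a trajectory has no admissible $k$ or violates \eqref{eq:pathwise}. By Step~1, $\varepsilon_L\to0$. In expectation, $p_{N,L}(\varphi)$ is within $\varepsilon_L$ of the fraction of the $N$ infinite trajectories that satisfy $\varphi$. This fraction has mean $\Q(\varphi)$ and variance at most $1/(4N)$.
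\end{proof}

For instance, the corollary applies to every volume-preserving map of a bounded domain, with any finite measurable partition and any initial density.

\begin{remark}\label{rem:limits}
Two limitations of Theorem~\ref{thm:adaptive} cannot be avoided. First, no rate holds uniformly over ergodic systems. An i.i.d.\ system that outputs $b$ with probability $0<\delta\ll1/L$ almost surely violates $\Box\neg b$, but its first $L$ outputs rarely show this.

Second, no estimator is consistent on all ergodic systems for the property ``the gaps between successive letters $a$ are bounded'', which is not $\omega$-regular. To see this, consider stationary renewal processes with gap law $g$. Their word probabilities are continuous for the norm $\sum_nn|g(n)|$. Given a consistent estimator, choose successively laws $g_n$ with support $\{1,\dots,n\}$ and lengths $L_n\ge n$ such that, under $g_n$, the estimate from $L_n$ outputs exceeds $\frac12$ with probability above $\frac34$. If each $g_{n+1}$ is close enough to $g_n$, these laws converge to one with unbounded support under which all these probabilities are at least $\frac12$. Yet the property has probability zero under the limit law.
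\end{remark}

\subsection{What uniform memory can certify}

\begin{theorem}\label{thm:lp}
Let $\Sigma$ be stationary and let $\varphi$ be a specification. Every stationary system with the same memory-$\ell$ model as $\Sigma$ satisfies $\varphi$ with a probability in $[\underline p_\ell(\varphi),\overline p_\ell(\varphi)]$. Every number strictly between these bounds is attained by such a system with finitely many states.
\end{theorem}

\begin{proof}
Let $\Q'$ be a stationary law whose possible words of length $\ell+1$ lie in $\La$. Let $q_0q_1\dots$ be the final run of the output $y$. By uniqueness, $q_t$ is a fixed function of $y_ty_{t+1}\dots$, and this function is measurable because its level sets are $\omega$-regular. Hence $(y_t\dots y_{t+\ell-1},q_t)_{t\ge0}$ is a stationary path in the graph. Let $f(e)$ be the probability that its first edge is $e$.

By stationarity, $f$ is a circulation. Almost surely the first edge is traversed infinitely often and the run is final, so this edge lies in $E$. The sum of $f$ over the edges labelled $b$ is $\Q'(b)$, and the value of $f$ is $\Q'(\varphi)$. This proves the first claim.

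Next we show that $\Pi$ contains a point that is positive on every edge of $E$. Each such edge lies on a cycle in $E$, so there is a positive circulation $g$ on $E$. Let $\bar g(b)$ be its sum over the edges labelled $b$. For small $\delta>0$, the function $b\mapsto\Q(b)-\delta\bar g(b)$ is a positive circulation on the transition graph of $\Sigma_\ell$. It is therefore $\lambda$ times the law of $\ell+1$ consecutive outputs of a stationary Markov chain on that graph, for some $\lambda>0$. If $f'$ is the circulation attached to this chain as above, then $\delta g+\lambda f'$ is a positive point of $\Pi$.

The positive points thus form a dense convex subset of $\Pi$, and their values include every number strictly between the bounds. Given a positive $f\in\Pi$, consider the stationary Markov chain that traverses each edge $e$ with probability $f(e)$ and outputs the first letter of $w$ at the vertex $(w,q)$. By \eqref{eq:lp}, its memory-$\ell$ model is $\Sigma_\ell$. Almost surely it visits all vertices of one final component infinitely often. Its second coordinate is therefore the final run of its output, and the probability of $\varphi$ is the value of $f$.
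\end{proof}

So Algorithm~\ref{alg:lp} is sound for all stationary systems, and no rule that is sound for this class and sees only $\Sigma_\ell$ can return a smaller interval. We now determine when it terminates.

\begin{theorem}\label{thm:systems}
For an ergodic system $\Sigma$, the following are equivalent.
\begin{enumerate}
\item[\emph{(a)}] $\Q_\ell(\varphi)\to\Q(\varphi)$ for every specification $\varphi$.
\item[\emph{(b)}] $\overline p_\ell(\varphi)-\underline p_\ell(\varphi)\to0$ for every specification $\varphi$.
\item[\emph{(c)}] Every regular set $R\subset\A^*$ that is disjoint from $\La$ is disjoint from some $\La_\ell$.
\end{enumerate}
If they fail, there is a safety specification $\varphi$ with $\Q(\varphi)=1$ and $\Q_\ell(\varphi)=0$ for all $\ell$.
\end{theorem}

\begin{proof}
Assume (c) and fix $\varphi$. The complement of $\K$ is regular and disjoint from $\La$, so $\La_\ell\subset\K$ for large $\ell$. A stationary system with the same memory-$\ell$ model as $\Sigma$ has its language in $\La_\ell$. Lemma~\ref{lem:compare} with $h=\ell$ and Theorem~\ref{thm:lp} give
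\begin{equation}\label{eq:gap}
\overline p_\ell(\varphi)-\underline p_\ell(\varphi)\le2\gamma_\ell\qquad\text{whenever }\La_\ell\subset\K,
\end{equation}
and (b) follows. Next, (b) implies (a), because $\Q(\varphi)$ and $\Q_\ell(\varphi)$ both lie between the bounds.

Finally, suppose that (c) fails for $R$, and let $\varphi$ be the set of infinite words with no factor in $R$. Then $\Q(\varphi)=1$. For each $\ell$, the ergodic system $\Sigma_\ell$ almost surely outputs every word of $\La_\ell$, including one in $R$. So $\Q_\ell(\varphi)=0$, and (a) fails.
\end{proof}

We call an ergodic system \emph{memory-complete} if it satisfies these conditions. Otherwise, for the last specification in the proof, no finite list of exact word probabilities can certify any nontrivial bound: for large $\ell$, the ergodic systems $\Sigma$ and $\Sigma_\ell$ agree on the list and have opposite verdicts.

For a black-box system, one would also like a criterion that involves the specification alone. We obtain one for almost-sure satisfaction.

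\begin{theorem}\label{thm:specs}
Let $\varphi$ be a specification, and let $M$ be a monoid for $\Diamond\Box\varphi$ as in Fact~\ref{fact:monoid}. Exactly one of the following holds, and it is decidable which.
\begin{enumerate}
\item[\emph{(a)}] For every ergodic system and every $\ell\ge|M|$, we have $\Q_\ell(\varphi)=1$ if and only if $\Q(\varphi)=1$.
\item[\emph{(b)}] For some ergodic system with finitely many states, this equivalence fails for all large $\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\psi=\Diamond\Box\varphi$. By \eqref{eq:tail} we may compare the probabilities of $\psi$. Let $\mathfrak K$ be the finite family of those sets $\{w:m\in M\eta(w)M\}$, $m\in M$, that are irreducible. Each $\K\in\mathfrak K$ is regular, so it is the set of labels of paths in a computable strongly connected finite graph \cite[Ch.~3]{LM}. The stationary random walk on this graph is an ergodic finite-state system with language $\K$. Let $v(\K)\in\{0,1\}$ be the probability of $\psi$ in this system.

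Let $\La$ be irreducible, and take $s$, $\K$ and $Z$ as in Lemma~\ref{lem:key}, for $\psi$. Then $\K$ is irreducible. Indeed, choose $z$ with $szs\in\La$. If $w,w'\in\K$, there are words $\alpha w\beta$ and $\alpha'w'\beta'$ of type $\eta(s)$. The word $\alpha w\beta z\alpha'w'\beta'$ has the type of $szs$, so it lies in $\K$, and so does its factor $w\beta z\alpha'w'$. Moreover, any member of $\mathfrak K$ that contains $s$ contains $\K$. Hence $\K$ is the smallest member containing $\La$, and we denote it by $\langle\La\rangle$.

Almost every output of an ergodic system with language $\La$ or $\K$ has a suffix in $Z$. Since $\psi$ is shift-invariant, Lemma~\ref{lem:key}(ii) gives
\begin{equation}\label{eq:hull}
\Q(\psi)=v(\langle\La\rangle)\qquad\text{for every ergodic system with language }\La .
\end{equation}

For $\K\in\mathfrak K$, define $\K_\ell$ as we defined $\La_\ell$, and say that $\K$ has \emph{finite type} if $\K=\K_\ell$ for some $\ell$. In that case $\K=\K_{|M|}$. Otherwise a shortest word of $\K_{|M|}\setminus\K$ has the form $awb$, with letters $a,b$, with $aw,wb\in\K$, and with $|w|\ge|M|$. Two prefixes of $w$ have the same type, so there are arbitrarily long words $w'$ with the type of $w$. The words $aw'b$ then show that $\K_\ell\ne\K$ for every $\ell$.

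The sets $\langle\K_\ell\rangle$ decrease with $\ell$, so they are eventually equal to some $\K'\in\mathfrak K$ that contains $\K$. The map $\K\mapsto\K'$ preserves inclusion, and its fixed points are the members of finite type. Iterating it from $\K$ therefore leads to the smallest member $\overline\K$ of finite type that contains $\K$.

If $v(\K)\ne v(\overline\K)$ for some $\K$, then $v(\mathcal N)\ne v(\mathcal N')$ for some $\mathcal N\in\mathfrak K$. By \eqref{eq:hull}, the finite-state system with language $\mathcal N$ witnesses (b). Otherwise, \eqref{eq:hull} shows that $\Q(\psi)$ is determined by the smallest member of finite type that contains $\La$. For $\ell\ge|M|$, the same members of finite type contain $\La$ and $\La_\ell$, and (a) follows. The test $v(\K)=v(\overline\K)$ is effective, since it only involves regular sets and model checking of finite Markov chains \cite[Ch.~10]{BK}.
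\end{proof}

For example, $\Box(a\to\Diamond b)$ is of the first kind, since its almost-sure verdict depends only on which letters are possible. The formula of Example~\ref{ex:fail} is of the second kind.

\section{Case studies}\label{sec:cases}

We now check condition (c) of Theorem~\ref{thm:systems}. It is immediate when $\La=\La_\ell$ for some $\ell$, and in particular when the noise makes every word possible.

\subsection{Uniformly recurrent systems}

A system is \emph{uniformly recurrent} if each word of $\La$ is a factor of all sufficiently long words of $\La$.

\begin{proposition}\label{prop:minimal}
Let $\Sigma$ be ergodic and uniformly recurrent. For every specification $\varphi$ and all sufficiently large $\ell$,
\[
\underline p_\ell(\varphi)=\Q_\ell(\varphi)=\Q(\varphi)=\overline p_\ell(\varphi).
\]
\end{proposition}

\begin{proof}
Take $\ell$ such that every word of $\La\cap\A^\ell$ contains $s$. Then $\gamma_\ell=0$, so by \eqref{eq:gap} it suffices to show that $\La_\ell\subset\K$ (compare \cite{AC}). We argue by induction on the length. Words of $\La_\ell$ of length at most $\ell+1$ lie in $\La$. A longer word can be written $usv$ with $v$ nonempty and $|sv|\le\ell+1$. Then $us\in\K$ by induction and $sv\in\La\subset\K$, so Lemma~\ref{lem:key}(i) applies.
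\end{proof}

The Sturmian system of \cite[Example~1]{BRAJ} is uniformly recurrent and has $\La_\ell\ne\La$ for every $\ell$ \cite{Fogg}. Almost every trajectory of its abstraction is thus spurious, and yet each specification receives exactly the right probability once $\ell$ is large.

\subsection{Interval maps}

Let finitely many \emph{cut points}, including $0$ and $1$, divide $[0,1]$ into at least two open intervals $C_a$, $a\in\A$, and let $H=a$ on $C_a$. Let $F:[0,1]\to[0,1]$ be continuous and strictly monotone on each cell $C_a$. The endpoints of the intervals $F(C_a)$ are the \emph{critical values}. We assume neither smoothness nor expansion.

\begin{theorem}\label{thm:interval}
Let $\nu$ be an ergodic invariant measure of $F$ with support $[0,1]$. The system is memory-complete if and only if the orbit of every critical value is infinite or contains a cut point.
\end{theorem}

\begin{proof}
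Almost every orbit is dense. So $\nu$-almost no point is periodic, $\nu$ has no atoms, and almost every orbit avoids the cut points. For $w=w_0\dots w_{n-1}$ put
\[
[w]=\{x\in(0,1):F^i(x)\in C_{w_i}\text{ for all }i<n\},\qquad J(w)=F^n([w]).
\]
These are open intervals, as in Hofbauer's construction \cite{Hof}, and they are nonempty exactly when $w\in\La$.

The largest length $\epsilon(n)$ of an interval $[w]$ with $|w|=n$ tends to zero. Otherwise, by K\"onig's lemma, the points that follow some infinite sequence of cells form an interval $I$ of positive length. As $\nu(I)>0$, recurrence shows that this sequence has some period $p$, and $F^{2p}$ is an increasing map of $I$ into itself. Its recurrent points are fixed, so almost every point of $I$ is periodic, a contradiction.

\emph{Sufficiency.} Let $R$ be regular and disjoint from $\La$. Take a deterministic automaton for $R$, and write $q\cdot a$ for its transitions and $q(w)$ for the state reached on the word $w$. Let $O_q$ be the union of the intervals $J(w)$ with $q(w)=q$. Then $O_q$ is empty for accepting $q$. Since $J(wa)=F(J(w)\cap C_a)$,
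\begin{equation}\label{eq:invariant}
F(O_q\cap C_a)\subset O_{q\cdot a}.
\end{equation}

We first show that each $O_q$ is a finite union of intervals. Call a pair $(I,q)$ \emph{anchored} if $I$ is a component of some $O_q\cap C_a$ and shares an endpoint with $C_a$. There are finitely many anchored pairs. From each of them, apply the rule $(I,q)\mapsto(F(I),q\cdot a)$ for as long as $I$ lies in one cell $C_a$. This stops, because $\epsilon(n)\to0$. Let $\mathcal P$ be the finite set of all pairs met, together with $((0,1),q_0)$, where $q_0$ is the initial state. By \eqref{eq:invariant}, $I\subset O_q$ for all $(I,q)\in\mathcal P$.

Conversely, each $w\in\La$ has $J(w)\subset I$ for some $(I,q(w))\in\mathcal P$. This is true for the empty word. Suppose that it is true for $w$, and let $wa\in\La$. If $I\subset C_a$, the successor of $(I,q(w))$ serves for $wa$. If not, $I\cap C_a$ shares an endpoint with $C_a$. It then lies in the interval of an anchored pair with state $q(w)$, whose successor serves. Hence the boundaries of all the sets $O_q$ lie in one finite set $D$.

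An infinite orbit has a point outside $D$. By hypothesis, we can therefore fix $n$ such that every critical value $v$ has an index $i<n$ for which
\begin{equation}\label{eq:choice}
F^i(v)\text{ is a cut point}\qquad\text{or}\qquad\dist(F^i(v),D)>\epsilon(n-i).
\end{equation}
Write $\bar z$ for the suffix of $z$ of length $\min(n,|z|)$. We claim that
\begin{equation}\label{eq:claim}
J(\bar z)\subset O_{q(z)}\qquad\text{for all }z\in\La_{2n}.
\end{equation}
As $J(\bar z)$ is nonempty, the claim implies that $R$ is disjoint from $\La_{2n}$.

The claim is clear for $|z|\le n$, and we proceed by induction. Write $z=z'aw$ with $a\in\A$ and $|w|=n$, and put $z^i=z'aw_0\dots w_{i-1}$. The claim for $z^{n-1}$ and \eqref{eq:invariant} give $J(aw)\subset O_{q(z)}$. Suppose that $J(w)\not\subset O_{q(z)}$. Then the nonempty set $J(aw)=F^n(F(C_a)\cap[w])$ differs from $J(w)$. So $[w]$ contains an endpoint $v$ of $F(C_a)$.

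Let $i<n$ and $I_i=F^i([w])$. This interval contains $F^i(v)$ and lies in $[w_i\dots w_{n-1}]$. It therefore contains no cut point and has length at most $\epsilon(n-i)$. It is not contained in $O_{q(z^i)}$, since \eqref{eq:invariant} would then give $J(w)\subset O_{q(z)}$.

On the other hand, $I_i$ meets $O_{q(z^i)}$. Indeed, let $u=\overline{z^i}$. The word $uw_i\dots w_{n-1}$ is a factor of $z$ of length at most $2n$, so it lies in $\La$, and it ends with $w$. For $x\in[uw_i\dots w_{n-1}]$, the point $F^{|u|}(x)$ lies in $I_i$ and in $J(u)$, and $J(u)\subset O_{q(z^i)}$ by induction. Thus $I_i$ contains a point of $D$ for every $i<n$. This contradicts \eqref{eq:choice} and proves \eqref{eq:claim}.

\emph{Necessity.} Let an endpoint $v$ of $F(C_a)$ have a finite orbit that avoids the cut points. Its output has the form $uppp\dots$, where $x^*=F^{|u|}(v)$ is fixed by $\Phi=F^{|p|}$. Replacing $p$ by $pp$, we may assume that $\Phi$ is increasing on $[p]$. The open interval $[up^n]$ contains $v$, so it meets $F(C_a)$, and $aup^n\in\La$ for every $n$. Since $F(C_a)$ lies on one side of $v$, all the intervals $J(aup^n)$ lie on one and the same side of $x^*$, say the left.

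Let $I=[p]\cap(x^*,1)$. If $\Phi(x)\le x$ for some $x\in I$, then the interval from $x^*$ to $x$ lies in every $[p^n]$, which is impossible. Hence $\Phi(I)\supset I$. Choose $w\in\La$ with $[w]\subset I$. Taking successive preimages in $I$ shows that $p^nw\in\La$ for every $n$. Now $aup^nw\notin\La$, because $J(aup^n)$ and $[w]$ are disjoint. But $aup^nw\in\La_\ell$ as soon as $n|p|\ge\ell$. So condition (c) fails for $R=\{aup^nw:n\ge0\}$.
\end{proof}

For example, consider $x\mapsto\beta x\bmod 1$ with its natural partition and its absolutely continuous invariant measure \cite{Par}. It fails to be memory-complete exactly when the greedy $\beta$-expansion of $1$ is infinite and eventually periodic. This happens for countably many $\beta$, such as $(3+\sqrt5)/2$.

\subsection{Noisy systems in any dimension}

In this subsection the cells $C_a$ are disjoint open subsets of $\mathbb R^n$, with $H=a$ on $C_a$, and the noise variables $\xi_t$ are i.i.d.\ and independent of $x_0$.

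\begin{theorem}\label{thm:noise}
In each of the following families, the system is memory-complete for all but countably many noise levels $\sigma>0$.
\begin{enumerate}
\item[\emph{(i)}] \emph{Piecewise affine systems} $x_{t+1}=F(x_t)+\sigma\xi_t$, $y_t=H(x_t)$. The cells are convex and cover $\mathbb R^n$ up to a null set, and $F$ is affine on each cell. The noise has a density that is positive on an open convex set $W\ni0$ and zero elsewhere. The law $\nu$ is any ergodic invariant measure with bounded support.
\item[\emph{(ii)}] \emph{Hyperbolic systems with sensor noise} $x_{t+1}=F(x_t)$, $y_t=H(x_t+\sigma\xi_t)$. Here $F$ is a homeomorphism of a compact set $X\subset\mathbb R^n$ that is expansive with constant $c$ and has the shadowing property,\footnote{Expansive means that $\|F^t(x)-F^t(x')\|\le c$ for all $t\in\mathbb Z$ implies $x=x'$. Shadowing means that for every $\varepsilon>0$ there is $\delta>0$ such that each sequence in $X$ with $\|x_{t+1}-F(x_t)\|<\delta$ stays within $\varepsilon$ of an orbit. Hyperbolic attractors have both properties.} and $\nu$ is an ergodic invariant measure with support $X$. The cells have diameter at most $c/2$ and cover the $c/4$-neighbourhood of $X$ up to a null set. The noise is uniform on the unit ball, and $\sigma<c/4$.
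\end{enumerate}
\end{theorem}

\begin{proof}
We use a robustness argument in the spirit of \cite{Fra,AB}. Let $\mathcal N(\sigma)$ be a family of sets of words that increases with $\sigma$. Discard the countably many thresholds $\inf\{\sigma:R\cap\mathcal N(\sigma)\ne\emptyset\}$, with $R$ regular. For any other $\sigma$, a regular set disjoint from $\mathcal N(\sigma)$ is disjoint from $\mathcal N(\sigma')$ for some $\sigma'>\sigma$. It therefore suffices to give countably many such families so that each system, at level $\sigma$, satisfies for one of them
\begin{equation}\label{eq:sandwich}
\La=\mathcal N(\sigma),\qquad\text{and for every $\sigma'>\sigma$ there is $\ell$ with }\La_\ell\subset\mathcal N(\sigma').
\end{equation}

(i) A \emph{$\sigma$-path} is a sequence of points of $\bigcup_aC_a$ with $x_{t+1}-F(x_t)\in\sigma W$. For each open ball $B$ with rational centre and radius, let $\mathcal N_B(\sigma)$ be the set of factors of the outputs of $\sigma$-paths that start in $B$. It increases with $\sigma$.

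Being a $\sigma$-path is an open condition on finite sequences. So if a finite $\sigma$-path starts in the support of $\nu$, each of its neighbourhoods has positive probability. Its points then lie in the support, and its output lies in $\La$. The measure $\nu$ has a density, so its support contains a point $x^*$ of some cell. Choose $B\subset F(x^*)+\sigma W$. Then $B$ lies in the support, and $\mathcal N_B(\sigma)\subset\La$. Conversely, almost every trajectory is a $\sigma$-path that visits $B$ and afterwards outputs every word of $\La$. Hence $\La=\mathcal N_B(\sigma)$.

Take a word of $\La_\ell$, and extend it to an infinite word $z$ whose prefixes lie in $\La_\ell$. For each $j\ge0$ choose points $(x^j_t)_{j\le t\le j+\ell}$, with output $z_j\dots z_{j+\ell}$, that form the end of a $\sigma$-path from $B$. Put $x^j=x^0$ for $j<0$, and average the overlapping pieces:
\[
\bar x_t=\frac1\ell\sum_{j=t-\ell+1}^{t}x^j_t\qquad(t\ge0).
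\]
By convexity $\bar x_t\in C_{z_t}$. Since $F$ is affine on this cell,
\[
\bar x_{t+1}-F(\bar x_t)=\frac1\ell\sum_{j=t-\ell+1}^{t}\big(x^j_{t+1}-F(x^j_t)\big)+\frac1\ell\big(x^{t+1}_{t+1}-x^{t-\ell+1}_{t+1}\big).
\]
The first term lies in $\sigma W$. The second has norm at most $d/\ell$, where $d$ is the diameter of the support of $\nu$, so it lies in $(\sigma'-\sigma)W$ once $\ell$ is large. Then $\bar x$ is a $\sigma'$-path. It starts at $x^0_0$, which is reached by a $\sigma$-path from $B$. This proves \eqref{eq:sandwich}.

(ii) The system is ergodic, being a factor of the product of an ergodic system and an i.i.d.\ sequence. Let $\mathcal N(\sigma)$ be the set of words $z$ for which some $x\in X$ has $\dist(F^t(x),C_{z_t})<\sigma$ for all $t<|z|$. This is an open condition on $x$, so $\La=\mathcal N(\sigma)$.

Let $\delta$ be given by shadowing for $\varepsilon=\sigma'-\sigma$. By expansivity and compactness, there is $m$ such that $\|F^i(x)-F^i(x')\|\le c$ for all $|i|\le m$ implies $\|x-x'\|<\delta$. Let $z\in\La_{2m+2}$, and extend it on both sides within $\La_{2m+2}$. For each $t$, choose $x_t\in X$ with $\dist(F^i(x_t),C_{z_{t+i}})<\sigma$ for all $|i|\le m+1$. For $|i|\le m$, the points $F^i(F(x_t))$ and $F^i(x_{t+1})$ are within $\sigma$ of the same cell, hence within $c$ of each other. So $\|F(x_t)-x_{t+1}\|<\delta$, and an orbit that shadows $(x_t)$ shows that $z\in\mathcal N(\sigma')$.
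\end{proof}

Part (i) needs neither observability nor continuity across cells. In other natural families, however, uniform memory fails for every value of the parameter.

\begin{example}
Consider the collision map of a stadium billiard of any length, which is ergodic for its natural measure \cite{Bun}. Label the left cap $a$, the two flat walls $b$, and the right cap $c$. A ball that goes from the left cap to a flat wall is moving to the right, and it keeps doing so until it hits the right cap. So $ab^na\notin\La$ for all $n\ge1$. Nearly vertical trajectories show that $ab^n$ and $b^na$ lie in $\La$ for all $n$. Thus $ab^\ell a\in\La_\ell$, and the system is not memory-complete. Theorem~\ref{thm:adaptive} still applies to it, as it does to Example~\ref{ex:fail}.
\end{example}

\section{Conclusions}\label{sec:conclusion}

For stationary systems with exactly known word probabilities, memory-$\ell$ abstractions yield optimal certified bounds on $\omega$-regular specifications. Among ergodic systems, these bounds converge for all specifications exactly when the system is memory-complete. Refining the memory up to a marker gives convergence for every ergodic system, from a single trajectory, although no uniform rate or general certificate is then possible.

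Three questions remain open. We do not know whether noise-free hyperbolic systems of dimension at least two are memory-complete for almost every position of a fine grid partition. Theorem~\ref{thm:specs} classifies specifications by their almost-sure verdicts, and we have no such classification for convergence of the probabilities themselves. Finally, we have not treated control inputs, where the controller may keep the system away from the words that decide the specification.

\begin{thebibliography}{99}
\bibitem{BK} C.~Baier and J.-P.~Katoen, \emph{Principles of Model Checking}. MIT Press, 2008.
\bibitem{Tab} P.~Tabuada, \emph{Verification and Control of Hybrid Systems}. Springer, 2009.
\bibitem{BRAJ} A.~Banse, L.~Romao, A.~Abate, and R.~M.~Jungers, ``Data-driven memory-dependent abstractions of dynamical systems,'' arXiv:2212.01926, 2022.
\bibitem{Kant} A.~Banse, L.~Romao, A.~Abate, and R.~M.~Jungers, ``Data-driven abstractions via adaptive refinements and a Kantorovich metric,'' in \emph{Proc.\ CDC}, 2023.
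\bibitem{HSCC} A.~Banse, G.~Delimpaltadakis, L.~Laurenti, M.~Mazo~Jr., and R.~M.~Jungers, ``Memory-dependent abstractions of stochastic systems through the lens of transfer operators,'' in \emph{Proc.\ HSCC}, 2025.
\bibitem{MR} T.~Moor and J.~Raisch, ``Supervisory control of hybrid systems within a behavioural framework,'' \emph{Systems \& Control Letters}, vol.~38, 1999.
\bibitem{CPM} R.~Coppola, A.~Peruffo, and M.~Mazo~Jr., ``Data-driven abstractions for verification of deterministic systems,'' arXiv:2211.01793, 2022.
\bibitem{Mao} H.~Mao, Y.~Chen, M.~Jaeger, T.~D.~Nielsen, K.~G.~Larsen, and B.~Nielsen, ``Learning probabilistic automata for model checking,'' in \emph{Proc.\ QEST}, 2011.
\bibitem{Chen} Y.~Chen, H.~Mao, M.~Jaeger, T.~D.~Nielsen, K.~G.~Larsen, and B.~Nielsen, ``Learning Markov models for stationary system behaviors,'' in \emph{Proc.\ NASA Formal Methods}, 2012.
\bibitem{EF} J.~Esparza and V.~Fischer, ``Runtime verification for LTL in stochastic systems,'' arXiv:2508.07963, 2025.
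\bibitem{BW} P.~B\"uhlmann and A.~J.~Wyner, ``Variable length Markov chains,'' \emph{Annals of Statistics}, vol.~27, 1999.
\bibitem{PS} D.~Perrin and P.~E.~Schupp, ``Automata on the integers, recurrence distinguishability, and the equivalence and decidability of monadic theories,'' in \emph{Proc.\ LICS}, 1986.
\bibitem{BGP} V.~Berth\'e, H.~Goulet-Ouellet, and D.~Perrin, ``Density of rational languages under shift invariant measures,'' arXiv:2504.16708, 2025.
\bibitem{Sem} A.~L.~Semenov, ``Decidability of monadic theories,'' in \emph{Proc.\ MFCS}, 1984.
\bibitem{AC} J.~Almeida and A.~Costa, ``Infinite-vertex free profinite semigroupoids and symbolic dynamics,'' \emph{Journal of Pure and Applied Algebra}, vol.~213, 2009.
\bibitem{PP} D.~Perrin and J.-\'E.~Pin, \emph{Infinite Words}. Elsevier, 2004.
\bibitem{CM} O.~Carton and M.~Michel, ``Unambiguous B\"uchi automata,'' \emph{Theoretical Computer Science}, vol.~297, 2003.
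\bibitem{LM} D.~Lind and B.~Marcus, \emph{An Introduction to Symbolic Dynamics and Coding}. Cambridge University Press, 1995.
\bibitem{Fogg} N.~Pytheas Fogg, \emph{Substitutions in Dynamics, Arithmetics and Combinatorics}. Springer, 2002.
\bibitem{Hof} F.~Hofbauer, ``On intrinsic ergodicity of piecewise monotonic transformations with positive entropy,'' \emph{Israel Journal of Mathematics}, vol.~34, 1979.
\bibitem{Par} W.~Parry, ``On the $\beta$-expansions of real numbers,'' \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, vol.~11, 1960.
\bibitem{Fra} M.~Fr\"anzle, ``Analysis of hybrid systems: an ounce of realism can save an infinity of states,'' in \emph{Proc.\ CSL}, 1999.
\bibitem{AB} E.~Asarin and A.~Bouajjani, ``Perturbed Turing machines and hybrid systems,'' in \emph{Proc.\ LICS}, 2001.
\bibitem{Bun} L.~A.~Bunimovich, ``On the ergodic properties of nowhere dispersing billiards,'' \emph{Communications in Mathematical Physics}, vol.~65, 1979.
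\end{thebibliography}

\end{document}
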